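# Classifying the Complexity of Propositional Defeasible Standpoint Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leisegang, Meyer and Varzinczak introduced propositional defeasible standpoint logic and stated a PSpace upper bound for its satisfiability problem. We determine the exact complexity of this problem, and of every fragment obtained by bounding the number of atoms or the nesting depth of defeasible implications by a constant. Satisfiability is PSpace-complete, even if defeasible implications connect only Boolean sentences. It is NP-complete if there are no defeasible implications, if there are no atoms, or if both parameters are bounded. With a fixed positive number of atoms and unbounded nesting, and with sentences written as strings, it is polynomial-time equivalent to evaluating quantified Boolean formulas of length $n$ with at most $\log^2 n$ universal variables. Under a weak form of the nondeterministic exponential time hypothesis, this last problem is neither in NP nor PSpace-hard. The upper bounds allow arbitrary standpoint expressions and come from a new sound, complete and terminating tableau calculus.

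## 1 Introduction

Standpoint logics [7] describe several, possibly conflicting, points of view within one knowledge base. Leisegang, Meyer and Varzinczak [13] combined them with the preferential semantics of Kraus et al. [9] and the defeasible modalities of Britz and Varzinczak [2]. The result, Propositional Defeasible Standpoint Logic (PDSL), has defeasible modalities, defeasible sharpenings and a defeasible implication $\leadsto$. The main theorems of [13] state that a tableau algorithm decides satisfiability for PDSL in PSpace.

No matching lower bound is given there. Both classical standpoint logic and the preferential logic of conditionals have NP-complete satisfiability problems [7, 5]. It is therefore natural to ask whether their combination is really harder and, if so, which part of the language is responsible.

In this paper we answer both questions. The table gives the complexity of satisfiability under each constant bound on the number of atoms and on the nesting depth of $\leadsto$. Standpoint expressions, modalities and sharpenings are unrestricted throughout.

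| | no $\leadsto$ | fixed depth $\geq 1$ | unbounded depth |
|---|---|---|---|
| no atoms | NP-complete | NP-complete | NP-complete |
| fixed number $\geq 1$ of atoms | NP-complete | NP-complete | equivalent to $\mathrm{QBF}[\log^2 n]$ |
| unboundedly many atoms | NP-complete | PSpace-complete | PSpace-complete |

Here $\mathrm{QBF}[u(n)]$ is the problem of evaluating quantified Boolean formulas of length $n$ with at most $u(n)$ universal variables. More generally, we show that for every nondecreasing, polynomial-time computable $f\geq 1$, satisfiability with $f(n)$ atoms is equivalent to $\mathrm{QBF}[2^{f(n)}\log^2 n]$.

The middle entry of the last column sets PDSL apart from modal logics such as K, S4 and GL, which are PSpace-hard with a single atom [8, 4, 17]. The following example shows where the difference comes from.

**Example 1.** Write $\bullet\alpha$ for $\neg(\alpha\leadsto\bot)$. This sentence holds exactly at the most typical precisifications satisfying $\alpha$. So $R_0=\bullet\top$ describes the most typical precisifications, $R_1=\bullet\neg R_0$ describes the most typical exceptions, and
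$$R_j=\bullet(\neg R_0\wedge\dots\wedge\neg R_{j-1})$$
describes the exceptions of degree $j$. The length of $R_j$ is $\Theta(2^j)$. With enough atoms this growth can be avoided, by naming each degree through $\Box_*(q_j\leftrightarrow\bullet(\neg q_0\wedge\dots\wedge\neg q_{j-1}))$. We will see that with a fixed number of atoms, no choice of antecedents avoids exponential growth.

Section 2 fixes notation. Section 3 bounds how often the antecedents of a sentence can be minimal along a chain. Section 4 gives a tableau calculus whose branches obey this bound. It also explains why the calculus of [13] cannot be used as printed, so that all our upper bounds need independent proofs. Section 5 contains the lower bounds and the main theorems. Section 6 discusses related work and Section 7 concludes. Proofs are in the appendix.

## 2 Preliminaries

We recall PDSL from [13]. Given a set $\mathcal P$ of atoms and a set $\mathcal S$ of standpoint symbols, *standpoint expressions* $e,d$ and *sentences* $\alpha$ are generated by
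$$e::=*\mid s\mid -e\mid e\cap e,$$
$$\alpha::=\top\mid p\mid e\lesssim d\mid\neg\alpha\mid\alpha\wedge\alpha\mid\Box_e\alpha\mid\widetilde\Box_e\alpha\mid\alpha\leadsto\alpha,$$
where $s\in\mathcal S$ and $p\in\mathcal P$. We write $\widetilde\Box_e$ for defeasible necessity. The symbols $\bot,\vee,\to,\leftrightarrow,\Diamond_e$ are the usual abbreviations.

A *state-preferential standpoint structure* (SPSS) is a tuple $M=(\Pi,\sigma,\gamma,\prec)$ with the following components.

- $\Pi$ is a non-empty set of precisifications, which we also call *points*.
- $\sigma$ maps each $s\in\mathcal S$ to a non-empty subset of $\Pi$. It is extended by $\sigma(*)=\Pi$, complement and intersection.
- $\gamma:\Pi\to2^{\mathcal P}$ is a valuation.
- $\prec$ is a well-founded strict partial order on $\Pi$.

Let $[\![\alpha]\!]$ be the set of points satisfying $\alpha$, and let $[\![e]\!]=\sigma(e)$. We say that the points of $\sigma(e)$ satisfy $e$. Atoms and Boolean connectives are interpreted as usual, and

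- $M,x\Vdash e\lesssim d$ iff $\min_\prec[\![e]\!]\subseteq[\![d]\!]$;
- $M,x\Vdash\Box_e\alpha$ iff $[\![e]\!]\subseteq[\![\alpha]\!]$;
- $M,x\Vdash\widetilde\Box_e\alpha$ iff $\min_\prec[\![e]\!]\subseteq[\![\alpha]\!]$;
- $M,x\Vdash\alpha\leadsto\beta$ iff $x\notin\min_\prec[\![\alpha]\!]$ or $x\in[\![\beta]\!]$.

Sentences of the first three forms are called *global*, since their truth does not depend on $x$. Note that $[\![\bullet\alpha]\!]=\min_\prec[\![\alpha]\!]$ is always an antichain.

The *predecessors* of $x$ are the members of ${\downarrow}x=\{y\mid y\prec x\}$. The *rank* of $x$ is the least ordinal above the ranks of all its predecessors. Since $\prec$ is transitive, a point has predecessors of every smaller rank.

A sentence is *satisfiable* (locally satisfiable, in [13]) if it holds at some point of some SPSS, which we then call a *model* of it. It is *globally satisfiable* if it holds at all points of some SPSS. A finite set $\mathcal K$ *preferentially entails* $\alpha$, written $\mathcal K\vDash_P\alpha$, if $\alpha$ holds throughout every SPSS in which $\mathcal K$ holds throughout.

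The *length* $|\varphi|$ of a sentence is its number of symbols, including those in indexes, after abbreviations are expanded. As in [13], a repeated subsentence is counted each time it occurs. The *depth* of $\varphi$ is the nesting depth of $\leadsto$ in it. Logarithms are binary, all inputs have length at least 2, and reductions are polynomial-time many-one reductions.

A *QBF* is a closed prenex quantified Boolean formula whose matrix is in conjunctive normal form. Deciding the truth of QBFs is PSpace-complete [16]. For a function $u$, the problem $\mathrm{QBF}[u(n)]$ is its restriction to formulas $\Psi$ with at most $u(|\Psi|)$ universal variables.

## 3 Typicality along Chains

Fix a sentence $\varphi$ of length $n$ and depth $\delta$, with $a$ distinct atoms and $k$ occurrences of $\leadsto$. Let $\mathcal A$ be the set of *antecedents* of $\varphi$, that is, the sentences $\alpha$ such that some $\alpha\leadsto\beta$ is a subsentence of $\varphi$.

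**Definition 1.** The **colour** of a point is the set of atoms of $\varphi$ that are true at it. A point is **active** if it lies in $\min_\prec[\![\alpha]\!]$ for some $\alpha\in\mathcal A$.

Suppose a sentence is false at the first $m$ points of a chain of one colour and true at the next. It must then distinguish each of those $m$ points from the last one, and a single minimality test can succeed at only one of them. This forces the doubling seen in Example 1.

**Lemma 1 (Doubling).** *Let $\alpha$ be a subsentence of $\varphi$, and let $y_0\prec\dots\prec y_m$ be points of the same colour in an SPSS. If $y_m\in\min_\prec[\![\alpha]\!]$, then $\alpha$ has depth at least $m$ and contains at least $2^m-1$ occurrences of $\leadsto$.*

We obtain the parameter that governs our upper bounds.

**Proposition 1.** *In every SPSS, each $\prec$-chain contains at most*
$$\rho=\min\{\,k,\ 2^a\delta,\ 2^a\lfloor\log n\rfloor\,\}$$
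*active points.*

This does not bound the height of models, because defeasible sharpenings can force long chains of inactive points. The calculus in the next section handles such a chain in a single step.

## 4 A Tableau Calculus with Short Branches

We first explain why a new calculus is needed. The references below are to the arXiv version of [13].

**Example 2.** The sentence $p\wedge(p\leadsto q)\wedge\neg((p\vee r)\leadsto q)$ is unsatisfiable, since a $p$-point that is minimal for $p\vee r$ is also minimal for $p$. The rules in [13, Fig. 2] can meet $0::p\leadsto q$ by creating a label $1\prec0$ with $1::p$. No rule derives $1::p\vee r$, so this branch stays open.

The sentence $\Box_*(p\wedge\neg q\wedge(p\leadsto q))$ is unsatisfiable by well-foundedness. On this input, those rules create a new predecessor for every label and do not terminate.

Finally, the NP bound stated in [13] for $\leadsto$-free sentences with atomic indexes rests on replacing $\widetilde\Box_s$ by $\Box_{\tilde s}$, where $\tilde s$ is a fresh standpoint. This turns the unsatisfiable sentence $\Box_sp\wedge\neg\widetilde\Box_sp$ into a satisfiable one.

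Our calculus works with complete descriptions of points and needs no normal form for indexes. Let $\mathcal X$ consist of the members of $\mathcal A$, together with all expressions $e$ such that some $\widetilde\Box_e\alpha$ or $e\lesssim d$ is a subsentence of $\varphi$. Then $|\mathcal X|\leq n$.

**Definition 2.** A **guess** is a set $g$ of global subsentences of $\varphi$. A **type** $t$ consists of a truth assignment to the atoms and standpoint symbols of $\varphi$, and a set $N(t)\subseteq\mathcal X$. Relative to $g$, the relation $t\models\xi$ extends this assignment to the expressions and subsentences $\xi$ of $\varphi$ by the Boolean clauses and the following two:

- if $\theta$ is global, then $t\models\theta$ iff $\theta\in g$;
- $t\models\alpha\leadsto\beta$ iff $\alpha\notin N(t)$ or $t\models\beta$.

Informally, $N(t)$ lists the members of $\mathcal X$ for which a point of type $t$ claims to be minimal.

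**Definition 3.** A type $t$ **refutes**

- $\Box_e\alpha$ if $t\models e$ and $t\not\models\alpha$;
- $\widetilde\Box_e\alpha$ if $e\in N(t)$ and $t\not\models\alpha$;
- $e\lesssim d$ if $e\in N(t)$ and $t\not\models d$.

It is **coherent** if it satisfies every member of $N(t)$ and refutes no member of $g$. It is **active** if $N(t)\cap\mathcal A\neq\emptyset$. Its set of **demands** is $\mathrm{dem}(t)=\{\xi\in\mathcal X\setminus N(t)\mid t\models\xi\}$.

The root of a tableau is labelled $\varphi$. Every other node is labelled by a pair $(F,D)$ of subsets of $\mathcal X$. Such a node asks for a set of points in which no member of $F$ is satisfied and every member of $D$ is satisfied somewhere.

**Definition 4.** The calculus has two rules.

**(start)** At the root, choose a guess $g$, which stays fixed for the whole tableau, and at most $n+1$ coherent types such that:

- (S1) one of them satisfies $\varphi$;
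- (S2) each standpoint symbol of $\varphi$ is satisfied by one of them;
- (S3) each global subsentence outside $g$ is refuted by one of them.

For each chosen type $t$, create a child $(N(t),\mathrm{dem}(t))$.

**(block)** At a node $(F,D)$, choose a *block*, that is, a sequence $t_1,\dots,t_j$ of coherent types with $0\leq j\leq n$, such that:

- (B1) no $t_i$ satisfies a member of $F$;
- (B2) each member of $D$ is satisfied by some $t_i$;
- (B3) if $t_i$ is not active, each of its demands is satisfied by some $t_{i'}$ with $i'<i$.

For each active $t_i$, create a child $(F\cup(N(t_i)\cap\mathcal A),\ \mathrm{dem}(t_i))$.

A tableau is **successful** if a rule has been applied at each of its nodes.

All children of a node must be expanded, and the leaves of a successful tableau are the nodes whose block has no active type. By coherence and (B1), the set $F\cap\mathcal A$ grows strictly from a non-root node to its child. Hence every tableau is finite.

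**Theorem 1 (Soundness and Completeness).** *The following are equivalent.*

1. *$\varphi$ is satisfiable.*
2. *$\varphi$ has a successful tableau.*
3. *$\varphi$ has a successful tableau with at most $\rho+1$ blocks on each branch.*
4. *$\varphi$ has a model with at most $(n+1)^{\rho+2}$ points.*

A block takes $O(n^2)$ bits, so a depth-first search decides satisfiability in deterministic space $O(n^3)$. Treating the choice of a child as a universal move gives a finer bound.

**Proposition 2.** *From $\varphi$ one can compute in polynomial time a QBF with at most $(\rho+1)(\lfloor\log n\rfloor+1)$ universal variables that is true iff $\varphi$ is satisfiable.*

When there are no atoms, repeated blocks can be shared.

**Proposition 3.** *Satisfiability of sentences without atoms is in NP.*

## 5 Complexity of Satisfiability and Preferential Entailment

Proposition 2 uses $O(2^a\log^2n)$ universal variables. As soon as there is one atom, that many can also be simulated.

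**Proposition 4.** *Let $a\geq1$, and let $\Psi$ be a QBF of length $n$ with $u\leq2^a\log^2n$ universal variables. From $a$ and $\Psi$ one can compute in polynomial time a sentence $\varphi_\Psi$, with at most $a$ atoms and no global subsentences, that is satisfiable iff $\Psi$ is true. Every model of $\varphi_\Psi$ has at least $2^u$ points.*

We can now state the two main results. Let $\mathrm{Sat}[f]$ be the satisfiability problem for sentences $\varphi$ with at most $f(|\varphi|)$ distinct atoms.

**Theorem 2 (Complexity).** *Let $f:\mathbb N\to\mathbb N\setminus\{0\}$ be nondecreasing, with $f(n)$ computable in time polynomial in $n$. Then $\mathrm{Sat}[f]$ and $\mathrm{QBF}[2^{f(n)}\log^2n]$ reduce to each other.*

For $a,\delta\in\mathbb N\cup\{\infty\}$, let $\mathrm{Sat}(a,\delta)$ be the satisfiability problem for sentences with at most $a$ distinct atoms and depth at most $\delta$. The number of standpoint symbols is not bounded.

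**Theorem 3 (Classification).**

1. *If $a=0$, or $\delta=0$, or both $a$ and $\delta$ are finite, then $\mathrm{Sat}(a,\delta)$ is NP-complete.*
2. *If $1\leq a<\infty$, then $\mathrm{Sat}(a,\infty)$ and $\mathrm{QBF}[\log^2n]$ reduce to each other.*
3. *If $\delta\geq1$, then $\mathrm{Sat}(\infty,\delta)$ is PSpace-complete. Hardness holds for sentences without sharpenings in which the only modality is $\Box_*$ and $\leadsto$ connects only Boolean sentences.*

*The same classification holds for global satisfiability and for the complement of preferential entailment.*

These results are unconditional. To separate the second case from the other two we use the following hypothesis.

> **(H)** Unsatisfiable 3-CNF formulas in $v$ variables cannot be recognised in nondeterministic time $2^{O(\sqrt v)}$.

This is a weak form of the nondeterministic exponential time hypothesis, which excludes even time $2^{o(v)}$ (cf. [3]).

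**Corollary 1.** *Let $f$ be as in Theorem 2. If $f(n)=\Omega(\log n)$, then $\mathrm{Sat}[f]$ is PSpace-complete. If $f(n)=o(\log n)$ and (H) holds, then $\mathrm{Sat}[f]$ is neither in NP nor coNP-hard, and so it is not PSpace-hard. The second statement covers every fixed positive number of atoms.*

The difference between the three cases also shows in the size of models, with no hypothesis needed.

**Corollary 2.** *For fixed $a\geq1$, every satisfiable sentence of length $n$ with at most $a$ atoms has a model with $n^{O(\log n)}$ points, and there is an infinite family of such sentences requiring $n^{\Omega(\log n)}$ points. Without a bound on the atoms, there is an infinite family of satisfiable sentences requiring $2^{n^{\Omega(1)}}$ points.*

In particular, no correct calculus in which the labels of one open branch form a whole model can have branches of polynomial length.

*Remark.* Theorem 3(2) depends on sentences being written as strings. If they are given as circuits, so that repeated subsentences are stored once, then one atom suffices for PSpace-hardness. This is shown after the proof of Proposition 4.

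## 6 Related Work

The closest work is that of Leisegang et al. [13], to whom the logic and the statement of the PSpace upper bound are due. The same authors [14] later studied rational and lexicographic closure for a conditional fragment of PDSL. Leisegang, Meyer and Rudolph [12] give complexity results for such closures in the related logic DRSL. Those results concern non-monotonic entailment, and we know of no earlier lower bound beyond NP for satisfiability in PDSL.

The paper [14] also adds situated conditionals $\alpha\leadsto_e\beta$, in which minimality is taken within $\sigma(e)\cap[\![\alpha]\!]$. Satisfiability for this larger language is PSpace-complete too. Indeed, the conjunct $\Box_sp_s\wedge\Box_{-s}\neg p_s$ makes a fresh atom $p_s$ name the standpoint $s$, after which $e$ can be moved into the antecedent.

Several of our tools are adapted from earlier work. The operator $\bullet$ is the typicality operator of Booth, Meyer and Varzinczak [1], who interpret it over ranked models. Arranging witnesses in a short sequence, as in (B3), comes from the coNP and NP bounds of Lehmann and Magidor [11] and of Friedman and Halpern [5]. The growing set $F$ plays the role of the Gödel–Löb modality in the tableaux of Giordano et al. [6]. Proposition 4 builds on Ladner's encoding of quantifier trees [10], and on the replacement of atoms by small definable substructures used by Halpern [8], Chagrov and Rybakov [4] and Švejdar [17]. The two parameters of Theorem 3 are those studied by Halpern [8] for ordinary modal logics. Limiting the number of universal choices is closely related to Ruzzo's tree-size bounded alternation [15].

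The new ingredients are the doubling lemma, a calculus that branches only at active types, and a reduction that meets the resulting bound.

## 7 Conclusion

We have shown that satisfiability and preferential entailment in PDSL are PSpace-complete, and that the hardness beyond NP comes from defeasible implication. Defeasible modalities and sharpenings alone keep satisfiability in NP, even with arbitrary Boolean indexes. With unbounded nesting, the complexity is determined by the number of atoms: $a\geq1$ atoms correspond to $2^a\log^2n$ universal variables.

Two questions remain. Theorem 2 treats growing bounds on the atoms, and one may ask for an equally exact result for slowly growing bounds on the depth. It would also be interesting to know whether a form of the doubling lemma survives in description logics with a typicality operator.

## A Appendix

### A.1 Proofs for Section 3

**Proof of Lemma 1.** We use induction on the length of $\alpha$, for all $m$ and all chains at once.

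Working from the outside of $\alpha$, read each $\beta\leadsto\beta'$ as $\neg{\bullet}\beta\vee\beta'$. Continue into $\beta'$, but not into $\beta$ and not into global subsentences. This presents $\alpha$ as a Boolean combination of atoms, global sentences and sentences $\bullet\beta_1,\dots,\bullet\beta_q$. The $\beta_i$ are pairwise disjoint occurrences in $\alpha$. Each is the antecedent of its own occurrence of $\leadsto$, which lies outside all of $\beta_1,\dots,\beta_q$.

If some $\bullet\beta_i$ holds at $y_m$, the claim follows from the induction hypothesis for $\beta_i$. So assume that none does, and let $j<m$. The sentence $\alpha$ is true at $y_m$ and false at $y_j$, while the two points agree on the atoms of $\varphi$ and on global sentences. Hence some $\bullet\beta_{i(j)}$ holds at $y_j$. The indices $i(0),\dots,i(m-1)$ are distinct, because each $[\![\bullet\beta_i]\!]$ is an antichain.

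By the induction hypothesis applied to $y_0\prec\dots\prec y_j$, the sentence $\beta_{i(j)}$ has depth at least $j$ and at least $2^j-1$ occurrences of $\leadsto$. Counting also the implications of which these sentences are the antecedents, $\alpha$ has depth at least $m$ and at least $\sum_{j<m}2^j=2^m-1$ occurrences. ∎

**Proof of Proposition 1.** For each antecedent, at most one point of a chain is minimal. This gives the bound $k$.

Suppose next that an active point is the top of a chain of $m+1$ points of one colour. Apply Lemma 1 to an antecedent for which it is minimal. This gives $\delta\geq m+1$ and $k\geq2^m$. Since $\leadsto$ is binary, $n\geq2k$, and therefore
$$m+1\leq\min\{\delta,\lfloor\log n\rfloor\}.\tag{1}$$
So a chain has at most this many active points of each of the $2^a$ colours. ∎

### A.2 Proofs for Section 4

**Lemma 2 (Soundness).** *A successful tableau for $\varphi$ yields a model of $\varphi$ with one point for each occurrence of a type in the tableau.*

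*Proof.* For each non-root node $\nu=(F,D)$ we build a finite ordered set $P_\nu$ whose elements carry types, starting from the leaves.

Let $t_1,\dots,t_j$ be the block at $\nu$. For each $i$, take a new element $x_i$ of type $t_i$. If $t_i$ is active, let $Q_i$ be the ordered set built for its child, and otherwise let $Q_i=\emptyset$. Let $P_\nu$ be the disjoint union of the sets $\{x_i\}\cup Q_i$. The elements of each $Q_i$ keep their predecessors, and
$${\downarrow}x_i=\begin{cases}Q_i&\text{if }t_i\text{ is active},\\ \bigcup_{i'<i}(\{x_{i'}\}\cup Q_{i'})&\text{otherwise.}\end{cases}$$
Each set ${\downarrow}x$ is downward closed and omits $x$, so this is a strict partial order. By (B2), each member of $D$ is satisfied by a type in $P_\nu$. By (B1), and since first components only grow along branches, no type in $P_\nu$ satisfies a member of $F$.

For each type $t$ chosen by (start), put a *start point* of type $t$ above the ordered set built for its child. Let $(\Pi,\prec)$ be the disjoint union of the results, and write $t_x$ for the type of $x$. Read $\gamma$ and $\sigma$ off the types, and interpret standpoint symbols not occurring in $\varphi$ as $\Pi$. By (S2) and finiteness, this is an SPSS $M$. It has two properties.

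- (P1) Each demand of $t_x$ is satisfied by the type of a predecessor of $x$.
- (P2) If $\xi\in N(t_x)$, and either $\xi\in\mathcal A$ or $x$ is a start point, then no predecessor of $x$ has a type satisfying $\xi$.

If $x$ is a start point or $t_x$ is active, both follow from the label of the corresponding child. For all other points, (P1) is (B3) and (P2) is vacuous.

We claim that $x\in[\![\xi]\!]$ iff $t_x\models\xi$, for all points $x$ and all expressions and subsentences $\xi$ of $\varphi$. Once this is known for a given $\xi\in\mathcal X$, we have:

- (i) if $x\in\min_\prec[\![\xi]\!]$, then $\xi\in N(t_x)$, by (P1);
- (ii) the converse holds if $\xi\in\mathcal A$ or $x$ is a start point, by coherence and (P2).

We prove the claim by induction. Expressions, atoms and Boolean connectives are immediate. For $\alpha\leadsto\beta$, statements (i) and (ii) show that $x\in\min_\prec[\![\alpha]\!]$ iff $\alpha\in N(t_x)$, and the claim follows from the hypothesis for $\beta$.

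Now let $\theta$ be global. Suppose that $\theta$ is false in $M$, and let $x$ witness the failure of the defining inclusion. By the induction hypothesis and (i), $t_x$ refutes $\theta$, so $\theta\notin g$ by coherence. Conversely, if $\theta\notin g$, then by (S3) the type of some start point refutes $\theta$. By the induction hypothesis and (ii), that point witnesses that $\theta$ is false in $M$.

This proves the claim. By (S1), $M$ is a model of $\varphi$. ∎

**Lemma 3 (Completeness).** *If $\varphi$ is satisfiable, it has a successful tableau with at most $\rho+1$ blocks on each branch.*

*Proof.* Let $M$ be a model, and let $g$ be the set of global subsentences true in it. For a point $x$, let $t_x$ record the atoms and standpoint symbols true at $x$, with
$$N(t_x)=\{\xi\in\mathcal X\mid x\in\textstyle\min_\prec[\![\xi]\!]\}.$$
By induction, $t_x\models\xi$ iff $x\in[\![\xi]\!]$. Hence $t_x$ is coherent, $t_x$ is active iff $x$ is active, and each demand of $t_x$ holds at a predecessor of $x$.

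Say that a downward closed set $Z\subseteq\Pi$ *suits* $(F,D)$ if no point of $Z$ satisfies a member of $F$ and each member of $D$ is satisfied somewhere in $Z$.

For a downward closed set $Z$, define a block $B(Z)$ as follows. For each $\xi\in\mathcal X$ satisfied somewhere in $Z$, choose a point $x_\xi$ of least rank in $Z\cap[\![\xi]\!]$. List the types of the chosen points in order of nondecreasing rank.

*Claim.* If $Z$ suits $(F,D)$, then $B(Z)$ satisfies (B1)–(B3) at $(F,D)$. Moreover, for each active chosen point $x$, the set ${\downarrow}x$ suits the corresponding child.

Conditions (B1) and (B2) are immediate. For (B3), let $\xi$ be a demand of $t_x$, where $x$ is a chosen point. Some $y\prec x$ satisfies $\xi$, and $y\in Z$. So $x_\xi$ has smaller rank than $x$ and is listed earlier. Finally, ${\downarrow}x$ is a downward closed subset of $Z$, none of its points satisfies a member of $N(t_x)$, and it contains a witness for each demand of $t_x$. This proves the claim.

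Apply (start) with the types of a point satisfying $\varphi$, a point of $\sigma(s)$ for each symbol $s$ of $\varphi$, and a counterexample to each false global subsentence. These are at most $n+1$ points, and for each such point $x$ the set ${\downarrow}x$ suits its child.

Whenever a node has been created for a point $x$, expand it with $B({\downarrow}x)$. By the claim, this gives a successful tableau. On a branch with $j+1$ blocks, the last $j$ nodes were created for active points that form a descending chain. Proposition 1 gives $j\leq\rho$. ∎

**Proof of Theorem 1.** Lemma 3 gives $1\Rightarrow3$, Lemma 2 gives $2\Rightarrow1$, and $3\Rightarrow2$ and $4\Rightarrow1$ are trivial. A tableau as in statement 3 contains at most
$$(n+1)(1+n+\dots+n^{\rho+1})\leq(n+1)^{\rho+2}$$
occurrences of types, so Lemma 2 also gives $3\Rightarrow4$. ∎

**Proof of Proposition 2.** Consider the following game. The existential player writes down an application of (start). Then, $\rho+1$ times, the universal player names a position in the latest list of types, using $\lfloor\log n\rfloor+1$ bits, and the existential player writes down a block for the child at that position. If the position has no child, all later moves are ignored.

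The existential player wins if all her moves that are not ignored are legal and, in case the $(\rho+1)$-th block is not ignored, it has no active type. She has a winning strategy iff there is a tableau as in Theorem 1(3).

Moves can be coded by strings of a fixed polynomial length, and the winner is computed from them by a Boolean circuit constructible in polynomial time. Quantify the bits of the moves in order, add innermost existential variables for the gates, and describe the gates and the output by clauses. This is the required QBF. ∎

**Proof of Proposition 3.** Let $\varphi$ have no atoms, let $M$ be a model, and keep the notation of Lemma 3.

By induction, the truth of each subsentence at a point depends only on the rank of the point. For the step at $\leadsto$, suppose this holds for $\alpha$. A point has predecessors of every smaller rank, so $\min_\prec[\![\alpha]\!]$ consists of all points whose rank is the least one occurring in $[\![\alpha]\!]$.

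It follows that $N(t_x)\cap\mathcal A$ depends only on the rank of $x$. There is only one colour, and a point of rank at least $m$ is the top of a chain of $m+1$ points. By (1), every active point has rank less than $\lfloor\log n\rfloor$. So there are at most $\log n$ different non-empty sets $N(t_x)\cap\mathcal A$.

For $F\subseteq\mathcal X$, let $Z_F$ be the largest downward closed set in which no member of $F$ is satisfied. If any set suits $(F,D)$, then $Z_F$ does. By the claim in Lemma 3, we therefore obtain a successful tableau by applying (start) as before and expanding every node $(F,D)$ with $B(Z_F)$.

In this tableau the block at a node depends only on $F$. Each $F$ that occurs is the union of $N(t)$, for a start type $t$, with some of the at most $\log n$ sets above. Hence at most $(n+1)n$ sets $F$ occur.

A certificate consists of the application of (start) and a table giving one block for each such $F$. The verifier checks the application of (start). For each child $(F',D')$ produced by (start) or by a table entry, it checks that $F'$ has an entry whose block is legal at $(F',D')$. This takes polynomial time. An accepted certificate unfolds to a successful tableau, so Lemma 2 shows that the verifier accepts only satisfiable sentences. ∎

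### A.3 Proofs for Section 5

**Proof of Proposition 4.** Let $\ell=\lceil\log n\rceil$. Since $u\leq n\leq2^\ell$, we may replace $a$ by $\min\{a,\ell\}$ without losing the hypothesis on $u$. We may also assume that $\Psi$ has at least one variable. Put $h=\lceil u/\ell\rceil$, so that $h\leq2^a\ell$ and $h\leq n$.

*Step 1: grouping the universal variables.* Divide the universal variables into $h$ consecutive groups of size at most $\ell$. The part of the prefix belonging to one group has the form $\exists E_1\forall y_1\cdots\exists E_q\forall y_q$, where the sets $E_j$ may be empty. Replace it by
$$\exists E^*\ \forall y_1\cdots y_q\ \exists E_1\cdots E_q,$$
where $E^*$ has a new variable $z^w$ for each $z\in E_j$ and each $w\in\{0,1\}^{j-1}$. For each $z^w$, add to the matrix the two clauses expressing
$$(y_1\cdots y_{j-1}=w)\to(z\leftrightarrow z^w).$$
An assignment to $E^*$ is exactly a strategy for the existential player on this part of the prefix, and the new clauses force her to follow it. So the truth value is unchanged. Since $2^\ell\leq2n$, the result has polynomial length. It has the form
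$$\exists X_0\,\forall Y_1\,\exists X_1\cdots\forall Y_h\,\exists X_h\ \psi,\qquad|Y_i|\leq\ell,$$
with the same $u$ universal variables. We write $\bar\lambda$ for the complement of a literal $\lambda$, and identify an assignment with the set of literals it makes true.

*Step 2: the sentence.* Fix $a$ atoms and let $p$ be one of them. Write $p^1=p$ and $p^0=\neg p$. Give the literals over the variables of the new formula distinct codes $\lambda_0\cdots\lambda_{b-1}\in\{0,1\}^b$, with $b\geq1$ as small as possible. With $R_j$ as in Example 1, define
$$G_\lambda=R_b\wedge\bigwedge_{j<b}\neg{\bullet}\bigl(R_b\vee(R_j\wedge p^{\lambda_j})\bigr),\qquad U=\bigwedge_{j\leq b}\neg R_j.$$

Since $h+1\leq2^a(\ell+1)$, we can choose colours $c_0,\dots,c_h$ so that each colour is used at most $\ell+1$ times. Let $\chi_i$ be the conjunction of atoms and negated atoms that describes $c_i$. For $i=h,h-1,\dots,0$, define
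$$L_i=\bullet\Bigl(U\wedge\chi_i\wedge\bigwedge_{j>i,\ c_j=c_i}\neg L_j\Bigr),$$
$$\langle i\rangle\alpha=\neg{\bullet}(L_i\vee\alpha),\qquad C_i(\lambda)=\neg\langle i\rangle G_{\bar\lambda},\qquad\Delta_i=\bigwedge_{z\in X_i}\bigl(C_i(z)\vee C_i(\bar z)\bigr).$$

With $z$ ranging over all variables and $K$ over the clauses of $\psi$, put
$$\Phi_h=\Delta_h\wedge\bigwedge_z\neg\bigl(C_h(z)\wedge C_h(\bar z)\bigr)\wedge\bigwedge_K\bigvee_{\lambda\in K}C_h(\lambda).$$
For $i<h$, with $\tau$ ranging over the assignments to $Y_{i+1}$, put
$$\Phi_i=\Delta_i\wedge\bigwedge_\tau\langle i\rangle\Bigl(L_{i+1}\wedge\bigwedge_{\lambda\in\tau}C_{i+1}(\lambda)\Bigr)\wedge\neg\langle i\rangle\bigl(L_{i+1}\wedge\neg\Phi_{i+1}\bigr).$$
Finally, let $\varphi_\Psi=L_0\wedge\Phi_0$.

We have $|R_j|=O(2^j)$, and $2^b$ is polynomial in $n$. So $U$ and the $G_\lambda$ have polynomial length. If $r$ indices $j>i$ have $c_j=c_i$, then $|L_i|=O(2^r(|U|+a))$, and $r\leq\ell$. There are at most $2^\ell$ assignments $\tau$ at each level, and $\Phi_{i+1}$ occurs only once in $\Phi_i$. Hence $\varphi_\Psi$ can be written in polynomial time.

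In any SPSS, $[\![L_i]\!]$ is an antichain. Therefore
$$\text{if }x\Vdash L_i,\text{ then }x\Vdash\langle i\rangle\alpha\text{ iff some predecessor of }x\text{ satisfies }\alpha.\tag{2}$$
Say that $x$ is *committed* to $\lambda$ if no predecessor of $x$ satisfies $G_{\bar\lambda}$. By transitivity, the predecessors of $x$ inherit its commitments. By (2), a point satisfying $L_i$ satisfies $C_i(\lambda)$ iff it is committed to $\lambda$.

*Step 3: from a model to a strategy.* Suppose $M,x_0\Vdash\varphi_\Psi$. When the existential player is about to assign $X_i$, she holds a point $x_i\Vdash L_i\wedge\Phi_i$ that is committed to all literals played so far.

By $\Delta_i$, for each $z\in X_i$ she can play a literal on $z$ to which $x_i$ is committed. If $i<h$, let her opponent answer with $\tau$. By (2) and the second conjunct of $\Phi_i$, some $x_{i+1}\prec x_i$ satisfies $L_{i+1}$ and is committed to all of $\tau$. By the third conjunct it satisfies $\Phi_{i+1}$. It also inherits all earlier commitments.

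At the end, $x_h$ is committed to every literal played. By the second conjunct of $\Phi_h$, it is committed to no other literal. By the third conjunct, each clause contains a literal that was played. So the strategy is winning and $\Psi$ is true.

The commitments of $x_h$ determine the play. The $2^u$ plays consistent with the strategy therefore end at different points, and $M$ has at least $2^u$ points.

*Step 4: from a strategy to a model.* Fix a winning strategy. We build an SPSS with two kinds of points.

- For each literal $\lambda$ there is a chain $g_{\lambda,0}\prec\dots\prec g_{\lambda,b}$. For $j<b$, the atom $p$ holds at $g_{\lambda,j}$ iff $\lambda_j=1$. All remaining atom values on these chains are false.
- There is a tree whose nodes of level $i\leq h$ are the sequences of assignments to $Y_1,\dots,Y_i$. Such a node has colour $c_i$. Together with the strategy, it determines an assignment to $X_0,Y_1,X_1,\dots,Y_i,X_i$.

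The predecessors of a node are its proper descendants, together with the whole chain of each literal that its assignment does not make false. Assignments grow from a node to its descendants, so this relation is transitive. It is thus a finite strict partial order. Interpret every standpoint symbol as the set of all points.

By induction on $j$, the sentence $R_j$ holds exactly at the points of rank $j$. The point $g_{\lambda,j}$ has rank $j$. Each node lies above at least one whole chain, and so has rank greater than $b$. Hence $U$ holds exactly at the nodes.

At $g_{\mu,b}$, the $j$-th conjunct of the large conjunction in $G_\lambda$ holds iff $\mu_j=\lambda_j$. Hence $G_\lambda$ holds exactly at $g_{\lambda,b}$.

Next, $L_i$ holds exactly at the nodes of level $i$, by downward induction on $i$. Indeed, the argument of $\bullet$ in $L_i$ holds exactly at the nodes of those levels $j\leq i$ with $c_j=c_i$. Every node of level $j<i$ has a descendant of level $i$, so the minimal such nodes are those of level $i$.

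A node is therefore committed to $\lambda$ iff it does not lie above $g_{\bar\lambda,b}$, that is, iff its assignment makes $\lambda$ true. Since the strategy is winning, $\Phi_h$ holds at every node of level $h$. A node of level $i<h$ assigns all of $X_i$ and has a child for each $\tau$. By (2) and downward induction, $\Phi_i$ holds at every node of level $i$. So the root satisfies $\varphi_\Psi$. ∎

The hypothesis on $u$ was used only to keep the $L_i$ short. If all the $c_i$ are equal, the construction is correct for every QBF, uses one atom and has polynomially many *distinct* subsentences. This proves the remark at the end of Section 5.

**Proof of Theorem 2.** Inputs that violate the relevant bound are mapped to a fixed negative instance. Sentences can be padded with conjuncts $\top$, and QBFs with unused existential variables.

Let $\varphi$ have length $n$ and at most $f(n)$ atoms. Then $\rho\leq2^{f(n)}\log n$, so the QBF of Proposition 2 has at most $4\cdot2^{f(n)}\log^2n$ universal variables. Pad it to a length $n'\geq n^2$. As $f$ is nondecreasing, this number is at most $2^{f(n')}\log^2n'$.

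Conversely, let $\Psi$ have length $n$ and at most $2^{f(n)}\log^2n$ universal variables. Apply Proposition 4 with $a=f(n)$, and pad $\varphi_\Psi$ to a length $n'\geq n$. It has at most $f(n)\leq f(n')$ atoms. ∎

**Proof of Theorem 3.**

(1) If $\delta=0$, then $\rho=0$. If $a$ and $\delta$ are finite, then $\rho\leq2^a\delta$ is bounded by a constant. In both cases the tableau of Theorem 1(3) has polynomial size and can be guessed and checked. The case $a=0$ is Proposition 3.

For hardness, turn a propositional formula into a standpoint expression $e$ by reading its variables as standpoint symbols. A point of $\sigma(e)$ yields a satisfying assignment. Conversely, a satisfying assignment yields a point of $\sigma(e)$, and a second point belonging to every $\sigma(s)$ completes an SPSS. So the formula is satisfiable iff $\Diamond_e\top$ is, and this sentence has neither atoms nor $\leadsto$.

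(2) Apply Theorem 2 with $f$ constantly equal to $a$. For each constant $c\geq1$, polynomial padding reduces $\mathrm{QBF}[c\log^2n]$ to $\mathrm{QBF}[\log^2n]$, and the converse reduction is immediate.

(3) Membership follows from Proposition 2. Proposition 4 with $a=n$ applies to every QBF, so satisfiability is PSpace-hard for sentences without global subsentences.

To reach depth 1, replace an innermost $\alpha\leadsto\beta$ in $\varphi_\Psi$ by a fresh atom $q$, and add the conjunct $\Box_*(q\leftrightarrow(\alpha\leadsto\beta))$. Repeat until implications remain only in the added conjuncts. Each step preserves satisfiability in both directions, and the final sentence has length $O(|\varphi_\Psi|)$ and the required form.

For the last assertion, we use the following equivalences, of which the first two appear in [13]. They are immediate from the definitions.

- $\alpha$ is globally satisfiable iff $\Box_*\alpha$ is satisfiable.
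- $\mathcal K\nvDash_P\alpha$ iff $\Box_*(\bigwedge\mathcal K)\wedge\neg\alpha$ is satisfiable.
- $\alpha$ is satisfiable iff $\Diamond_*\alpha$ is globally satisfiable, iff $\emptyset\nvDash_P\neg\alpha$.

None of these transformations changes the set of atoms or the depth. ∎

**Proof of Corollary 1.** Let $u(n)=2^{f(n)}\log^2n$. By Theorem 2 it suffices to consider $\mathrm{QBF}[u(n)]$.

If $f(n)=\Omega(\log n)$, then $u(n)\geq n^\varepsilon$ for some $\varepsilon>0$ and all large $n$. Polynomial padding then reduces the unrestricted QBF problem to $\mathrm{QBF}[u(n)]$.

Let $f(n)=o(\log n)$, so that $u(n)=n^{o(1)}$. By guessing a strategy tree, $\mathrm{QBF}[u(n)]$ is decided in nondeterministic time $2^{u(n)}n^{O(1)}$. A 3-CNF in $v$ variables without repeated clauses has length polynomial in $v$. If $\mathrm{QBF}[u(n)]$ were coNP-hard, unsatisfiable 3-CNFs could thus be recognised in nondeterministic time $2^{v^{o(1)}}$, contradicting (H).

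Finally, a 3-CNF $\theta$ is unsatisfiable iff $\forall y_1\cdots\forall y_v\,\neg\theta$ is true. Convert the matrix to clauses using innermost existential variables, and pad the result to a length that is at least $2^{\sqrt v}$ and at most $2^{O(\sqrt v)}$. This is an instance of $\mathrm{QBF}[u(n)]$. If that problem were in NP, (H) would again fail. ∎

**Proof of Corollary 2.** The upper bound is Theorem 1(4) with $\rho\leq2^a\log n$.

For the first lower bound, take true QBFs of length between $m$ and $O(m)$ with $\lfloor\log^2m\rfloor$ universal variables. Proposition 4 with $a=1$ gives satisfiable sentences of length $n\leq m^{O(1)}$ whose models have at least $2^{\lfloor\log^2m\rfloor}=n^{\Omega(\log n)}$ points.

For the second, take true QBFs of length $O(m)$ with $m$ universal variables and use $a=m$. The resulting sentences have length $n\leq m^{O(1)}$, and their models have at least $2^m=2^{n^{\Omega(1)}}$ points. ∎
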